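\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{standing}{Standing Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\begin{document}

\title{An elementary proof of spectral concentration for data-driven semidefinite least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a theorem of Fabiani and Simonetto on least squares (LS) problems with semidefinite (SD) constraints: if these constraints are dropped, the solution computed from $N$ samples violates them by $O(1/\sqrt N)$ with high confidence. The original proof combines an algorithmic stability lemma with the matrix McDiarmid inequality. We give a short, self-contained proof that needs neither. Optimality conditions bound the error by a single sum of independent vectors, and the convexity of $\cosh\sqrt t$ bounds that sum. The resulting certificate has no matrix dimension in its logarithm, and the same argument accommodates Gaussian noise and regularization bias.
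\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{pectral} information is often available when a model is fitted by least squares (LS): a Hessian, a stiffness matrix or a covariance is known to be positive semidefinite (SD). Enforcing it leads to an SD least squares (SDLS) problem,
\begin{equation}\label{eq:sdls}
\begin{aligned}
&\min_{x\in\mathcal X}&&J_N(x)\coloneqq\frac1N\|Ax-b\|^2+\rho\|x\|^2\\
&\ \textrm{s.t.}&&\Lambda(F(x))\subseteq[m,L].
\end{aligned}
\end{equation}
Here $\rho>0$, the set $\mathcal X\subseteq\R^n$ is nonempty, closed and convex, and the sample $z_i=(a_i,y_i)\in\R^n\times\R$ supplies the $i$-th row $a_i^\top$ of $A$ and the $i$-th entry $y_i$ of $b$. The map $F(x)=F_0+\sum_{j=1}^nx_jF_j$ has symmetric $\ell\times\ell$ coefficients, and $\Lambda$ denotes the spectrum. We also set $G=[F_1\ \cdots\ F_n]^\top$ and $H=GG^\top$.

The SD constraint is the expensive part of \eqref{eq:sdls}. Fabiani and Simonetto \cite[Th.~1]{FS} study what is lost by dropping it when the true parameter satisfies it. Their theorem places the spectrum at the relaxed solution within a tolerance of $[m,L]$ with probability at least $1-\delta$, and their proof gives the tolerance
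\begin{equation}\label{eq:old}
\varepsilon_0=\frac{4B}{\rho\sqrt N}\sqrt{\lambda_{\max}(H)\ln(\ell/\delta)},
\end{equation}
where $B$ comes from bounds on the data and the solution. They estimate the effect of replacing one sample through \cite[Lemma~21]{BE}, lift this estimate to the SD order, and apply the matrix McDiarmid inequality \cite[Cor.~7.5]{Tropp} at each end of the spectrum. That inequality rests in turn on matrix martingales, the Golden--Thompson inequality and Lieb's concavity theorem.

In this letter we remove all of these tools. The ideas that replace them are classical. Comparing a regularized empirical minimizer with its population counterpart through an average of independent vectors is standard in kernel learning \cite{Zhang,SZ,SC}, and vector concentration was used to simplify spectral estimates in \cite{RBD}. Working with the hyperbolic cosine of a norm goes back to \cite{PS,Pinelis}; see also \cite{KS}. In particular, the tail bound in Step~2 below is the known vector Hoeffding inequality \cite[Th.~3.5]{Pinelis}, and \eqref{eq:two} is a special case of \cite[Lemma~6]{JS}, whose proof also exploits convexity in the squared norm. We prove both in a few lines, so no cited result enters the argument.

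The letter offers the following:
\begin{enumerate}
\item A proof of \cite[Th.~1]{FS} from first-order optimality and the inequalities of Cauchy--Schwarz, Jensen and Markov. Its tolerance is at most $\varepsilon_0$ for all $\ell\ge2$ and $\delta\in(0,1)$. For $\ell=1$ we recover $\varepsilon_0$ when $\delta\le0.93$, and show that this formula can fail at $\delta=0.97$;
\item As by-products, versions of the certificate for biased estimates and Gaussian noise, and an explicit form of the gradient descent bound in \cite[Th.~2]{FS}.
\end{enumerate}

\section{Examples of SDLS problems}
Two instances will be useful. The first is the main application in \cite{FS}, and the second will serve to test the hypotheses.

\begin{example}[Quadratic fitting \cite{FS}]\label{ex:quad}
Let $y_i$ be a noisy value at $u_i\in\R^\ell$ of $f(u)=\frac12u^\top Qu+c^\top u+c_0$, where $Q$ is symmetric and $\Lambda(Q)\subseteq[m,L]$. The vector $x$ stacks $\mathrm{vec}(\hat Q)$, $\hat c$ and $\hat c_0$, while $a_i$ stacks $\frac12u_i\otimes u_i$, $u_i$ and $1$. The set $\mathcal X$ imposes $\hat Q=\hat Q^\top$, and $F(x)=\frac12(\hat Q+\hat Q^\top)$.
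\hfill$\square$
\end{example}

\begin{example}[Estimating a mean]\label{ex:mean}
Take $n=\ell=1$, $\mathcal X=\R$, $F(x)=x$ and $a_i=1$. Without the SD constraint, the minimizer is $\sum_{i=1}^Ny_i/(N(1+\rho))$.
\hfill$\square$
\end{example}

\section{Finite-sample guarantees for SDLS}
Let $J(x)=\E J_N(x)$. Both $J_N$ and $J$ are quadratics with Hessian at least $2\rho I$, so they have unique minimizers
\[
x_N^\star=\operatorname*{argmin}_{x\in\mathcal X}J_N(x),\qquad
\bar x=\operatorname*{argmin}_{x\in\mathcal X}J(x).
\]
The former is the relaxed solution, and the latter is deterministic. We adopt the hypotheses of \cite{FS}, with boundedness and unbiasedness spelled out as they are used in the proof there.

\begin{standing}\label{ass}
The samples $z_1,\ldots,z_N$ are independent, identically distributed and bounded. The true parameter $x^\star$ is feasible for \eqref{eq:sdls}, and $\E x_N^\star=x^\star$.
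\hfill$\square$
\end{standing}

Put $g_i=a_i(a_i^\top\bar x-y_i)$, let $(g_i')_{i=1}^N$ be an independent copy of $(g_i)_{i=1}^N$, and fix $B>0$ such that
\begin{equation}\label{eq:B}
\|g_i-g_i'\|\le\sqrt2\,B\quad\text{almost surely}.
\end{equation}
Remark~\ref{rem:B} matches this constant with the one in \eqref{eq:old}.

\begin{theorem}\label{th:main}
Given $\delta\in(0,1)$ and $\rho>0$, let
\[
r=\frac{B}{\rho\sqrt N}\Bigl(1+2\sqrt{\ln(2/\delta)}\Bigr),\qquad
\varepsilon=r\sqrt{\lambda_{\max}(H)}.
\]
With probability at least $1-\delta$, we have $\|x_N^\star-x^\star\|\le r$ and
\[
\Lambda(F(x_N^\star))\subseteq[m-\varepsilon,\,L+\varepsilon].\tag*{$\square$}
\]
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to an independent sum.}
Let $d=x_N^\star-\bar x$ and $S=\sum_{i=1}^N(g_i-\E g_i)$, so that $\nabla J_N(\bar x)-\nabla J(\bar x)=2S/N$. Optimality over $\mathcal X$ gives $\nabla J_N(x_N^\star)^\top d\le0\le\nabla J(\bar x)^\top d$. Therefore
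\[
\begin{aligned}
2\rho\|d\|^2&\le(\nabla J_N(x_N^\star)-\nabla J_N(\bar x))^\top d\\
&\le(\nabla J(\bar x)-\nabla J_N(\bar x))^\top d\le\tfrac2N\|S\|\|d\|,
\end{aligned}
\]
that is, $\|d\|\le\|S\|/(\rho N)$. Since $x_N^\star-x^\star=d-\E d$ and $\E\|S\|^2=\frac N2\E\|g_1-g_1'\|^2\le NB^2$, we get
\begin{equation}\label{eq:reduction}
\|x_N^\star-x^\star\|\le\frac{\|S\|+B\sqrt N}{\rho N}.
\end{equation}

\emph{Step 2: tail of the sum.}
For all $s,w\in\R^n$,
\begin{equation}\label{eq:two}
\tfrac12\bigl(\cosh\|s+w\|+\cosh\|s-w\|\bigr)\le\cosh\|s\|\cosh\|w\|.
\end{equation}
Indeed, $\varphi(t)=\cosh\sqrt t=\sum_{k\ge0}t^k/(2k)!$ is convex on $[0,\infty)$. With $p=\|s\|^2+\|w\|^2$, the function $q\mapsto\frac12(\varphi(p+q)+\varphi(p-q))$ is even and convex on $[-p,p]$, hence nondecreasing in $|q|$. Its values at $q=2s^\top w$ and $q=2\|s\|\|w\|$ are the two sides of \eqref{eq:two}.

The vectors $w_i=g_i-g_i'$ are independent and symmetric, and $S=\E[\sum_iw_i\mid g_1,\ldots,g_N]$. Thus, for $\theta>0$,
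\begin{equation}\label{eq:mgf}
\begin{aligned}
\E\cosh\|\theta S\|&\stackrel{(a)}{\le}\E\cosh\Bigl\|\theta\sum_{i=1}^Nw_i\Bigr\|\\
&\stackrel{(b)}{\le}\prod_{i=1}^N\E\cosh\|\theta w_i\|\stackrel{(c)}{\le}e^{N\theta^2B^2}.
\end{aligned}
\end{equation}
Here $(a)$ is Jensen's inequality, $(b)$ removes one $w_i$ at a time by averaging over its sign and using \eqref{eq:two}, and $(c)$ follows from \eqref{eq:B} and $\cosh t\le e^{t^2/2}$. Markov's inequality with $\theta=t/(2NB^2)$ now gives
\[
\Prob\{\|S\|>t\}\le2e^{N\theta^2B^2-\theta t}=2e^{-t^2/(4NB^2)}.
\]
Taking $t=2B\sqrt{N\ln(2/\delta)}$ and using \eqref{eq:reduction}, we obtain $\|x_N^\star-x^\star\|\le r$ with probability at least $1-\delta$.

\emph{Step 3: the spectrum.}
On this event, put $\Delta=x_N^\star-x^\star$. For every unit vector $v\in\R^\ell$, Cauchy--Schwarz yields
\[
\begin{aligned}
|v^\top(F(x_N^\star)-F(x^\star))v|&\le\sum_{j=1}^n|\Delta_j|\,\|F_jv\|\\
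&\le\|\Delta\|\,\|Gv\|\le\varepsilon.
\end{aligned}
\]
As $v^\top F(x^\star)v\in[m,L]$, choosing $v$ to be any unit eigenvector of $F(x_N^\star)$ proves the claim.
\end{proof}

Step~3 is a scalar form of the Kronecker product estimate in \cite{FS}. It also explains why matrix concentration can be avoided: that estimate depends on the data only through a Euclidean distance. The remarks below compare the statement with \cite{FS} and are not needed for the proof.

\begin{remark}[The tolerance]\label{rem:tol}
We have $\varepsilon\le\varepsilon_0$ whenever
\[
1+2\sqrt{\ln(2/\delta)}\le4\sqrt{\ln(\ell/\delta)}.
\]
For $\ell\ge2$ this holds for every $\delta$, because $1\le2\sqrt{\ln2}$. For $\ell=1$ it holds at $\delta=1/e$, and the gap between the two sides grows as $\delta$ decreases. For $1/e\le\delta\le0.93$, note that Step~1 gives
\begin{equation}\label{eq:var}
\E\|x_N^\star-x^\star\|^2\le\E\|d\|^2\le B^2/(\rho^2N).
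\end{equation}
By Markov's inequality and Step~3, the tolerance $\varepsilon_0$ then fails with probability at most $1/(16\ln(1/\delta))\le\delta$.

Some restriction on $\delta$ is necessary when $\ell=1$. In Example~\ref{ex:mean}, let $N=1$, let $y_1=\pm1$ with equal probability, and let $x^\star=m=L=0$. Then $|x_N^\star|=1/(1+\rho)$ surely, whereas $\varepsilon_0\to0$ as $\delta\to1$ for any fixed $B$. With the admissible value $B=\sqrt2$ and $\rho=100$, the tolerance $\varepsilon_0$ is surely exceeded at $\delta=0.97$.
\end{remark}

\begin{remark}[The constant $B$]\label{rem:B}
No formula for $B$ is given in \cite{FS}. It enters through the estimate
\begin{equation}\label{eq:stab}
\|x_N^\star-x_{N^i}^\star\|\le\sqrt2\,B/(\rho N),
\end{equation}
where $x_{N^i}^\star$ is the solution after the $i$-th sample is replaced. Suppose that $\|a_i\|\le\kappa$, and that $|a_i^\top x-y_i|\le R$ on a ball containing $\bar x$ and the empirical minimizers. The leave-one-out argument invoked in \cite{FS} bounds the left side of \eqref{eq:stab} by $2\kappa R/(\rho N)$, which corresponds to $B=\sqrt2\kappa R$. This value satisfies \eqref{eq:B}, since $\|g_i\|\le\kappa R$.

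Theorem~\ref{th:main} also holds if $B$ is read as \emph{any} constant for which \eqref{eq:stab} is valid. Let $M_k=\E[x_N^\star\mid z_1,\ldots,z_k]-x^\star$, and obtain $M_k'$ from $M_k$ by replacing $z_k$ with an independent copy. Given $z_1,\ldots,z_{k-1}$, the vector $W_k=M_k-M_k'$ is symmetric, with norm at most $\sqrt2B/(\rho N)$. Moreover, $M_k=\E[M_{k-1}+W_k\mid z_1,\ldots,z_k]$. Jensen's inequality and \eqref{eq:two} give
\[
\E\cosh\|\theta\rho NM_k\|\le e^{\theta^2B^2}\,\E\cosh\|\theta\rho NM_{k-1}\|.
\]
As $M_0=0$, the vector $\rho N(x_N^\star-x^\star)$ obeys the same bound \eqref{eq:mgf} as $S$, and the rest of the proof applies. The final bound in \eqref{eq:var} persists too, because $\E\|M_N\|^2=\frac12\sum_k\E\|W_k\|^2$.
\end{remark}

\begin{remark}[Regularization bias]\label{rem:bias}
The identity $\E x_N^\star=x^\star$ is a real assumption, which centered noise does not imply. In Example~\ref{ex:mean} with $y_i=x^\star=m=L=1$, the relaxed solution misses $[m,L]$ by $\rho/(1+\rho)$ for every $N$. The proof of Theorem~\ref{th:main} uses the identity only in \eqref{eq:reduction}. Without it, the triangle inequality gives the theorem for any feasible $x^\star$, with
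\begin{equation}\label{eq:biased}
r=\frac{2B}{\rho\sqrt N}\sqrt{\ln(2/\delta)}+\|\bar x-x^\star\|.
\end{equation}
If $\E[y_i\mid a_i]=a_i^\top x^\star$, put $\Sigma=\E[a_ia_i^\top]$ and $h=\bar x-x^\star$. The optimality condition $\nabla J(\bar x)^\top h\le0$ reads $h^\top(\Sigma+\rho I)h\le-\rho h^\top x^\star$, whence
\[
\|\bar x-x^\star\|\le\frac{\rho\|x^\star\|}{\rho+\lambda_{\min}(\Sigma)}.
\]
The example just given attains this bound.
\end{remark}

\begin{remark}[Unbounded noise]
For square-integrable samples, the proof needs only $\E\cosh\|\theta(g_1-g_1')\|\le e^{\theta^2B^2}$ for all $\theta>0$. Indeed, letting $\theta\to0$ recovers the bound $\E\|g_1-g_1'\|^2\le2B^2$ used in Step~1. Such a $B$ exists whenever $\|g_1\|$ is sub-Gaussian. This includes bounded regressors with Gaussian noise, the setting of the experiments in \cite{FS}, where \eqref{eq:stab} generally fails for every finite $B$.
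\end{remark}

\section{Optimization over learned functions}
Theorem~\ref{th:main} controls the whole parameter vector on one event, which makes the application in \cite[\S IV]{FS} immediate. In Example~\ref{ex:quad}, let $\hat Q$ and $\hat c$ be the blocks of $x_N^\star$, and consider gradient descent on the fitted function,
\begin{equation}\label{eq:gd}
u^{k+1}=u^k-\gamma(\hat Qu^k+\hat c).
\end{equation}

\begin{theorem}
Let $\varepsilon$ be as in Theorem~\ref{th:main}. Suppose that $\varepsilon<m$ and $0<\gamma<2/(L+\varepsilon)$, and let $u^\star$ minimize $f$. With probability at least $1-\delta$, the iterates \eqref{eq:gd} converge from every initial point to a limit $\hat u$ with
\[
\|\hat u-u^\star\|\le\frac{\varepsilon\,(1+\|u^\star\|)}{m-\varepsilon}.\tag*{$\square$}
\]
\end{theorem}

\begin{proof}
Here $\lambda_{\max}(H)\ge\|F_1\|^2=1$, so $r\le\varepsilon$. On the event of Theorem~\ref{th:main} we therefore have $\|\hat Q-Q\|\le\varepsilon$, $\|\hat c-c\|\le\varepsilon$ and $\Lambda(\hat Q)\subseteq[m-\varepsilon,L+\varepsilon]$. Hence $\|I-\gamma\hat Q\|<1$, and the iterates converge to $\hat u=-\hat Q^{-1}\hat c$. Since $Qu^\star+c=0$,
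\[
\hat Q(\hat u-u^\star)=(Q-\hat Q)u^\star+(c-\hat c),
\]
and $\|\hat Q^{-1}\|\le1/(m-\varepsilon)$ gives the bound.
\end{proof}

For biased estimates the same proof applies, with $r$ taken from \eqref{eq:biased}.

\section{Conclusion}
The spectral certificate of Fabiani and Simonetto follows from one comparison of optimality conditions and one scalar convexity inequality. Evaluating the sample gradients at the deterministic point $\bar x$ makes them independent, which removes the need for stability estimates and martingales. Bounding the error in the parameter space removes the need for matrix concentration and treats both ends of the spectrum at once. The argument also separates the sampling error, which vanishes as $N$ grows, from the regularization bias, which in general does not at fixed $\rho$.

\end{document}
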